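# Heat Kernel PageRank Recovers Planted Clusters That Personalized PageRank Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

A local clustering algorithm typically ranks nodes by a diffusion from a seed and returns a prefix of the ranking. Heat kernel PageRank (HKPR) is often preferred to personalized PageRank (PPR) for this purpose, but the preference rests mainly on experiments. This paper proves a separation between the two in the stochastic block model.

The model has $n$ nodes, communities of size $k\le n^{1-\Omega(1)}$ with any fixed conductance $\phi\in(0,1)$, and average degree $d$ with $\ln^5 n\le d\le e^{o(\sqrt{\ln k})}$. From a typical seed, the $k$ nodes of largest normalized PPR include only $o(k)$ nodes of the seed's community, for every teleportation probability. The same holds for every diffusion whose weights do not increase with the walk length. HKPR instead has a sharp threshold at heat constant $t=\tau^*\log_d k$, where $\tau^*$ is the larger root of $(1-\phi)\tau=1+\ln\tau$. Below the threshold it fails like PPR. For any fixed multiple of $\log_d k$ above the threshold, it recovers the community up to $o(k)$ errors, in $k^{1+o(1)}$ expected time.

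We also study a regular cluster of bounded degree surrounded by regular trees. There PPR needs $\Omega(k)$ seeds. If the cluster is an expander, HKPR recovers it exactly from one seed above the Kesten–Stigum threshold. Below that threshold, no diffusion with non-negative weights does.

## 1 Introduction

Local clustering looks for a cluster around a seed node $s$ while reading only a small part of the graph. Since the work of Spielman and Teng [19], the usual method has had two phases. The first computes a *diffusion*, which is the end-point distribution of a random walk of random length from $s$. The second sorts the nodes by their degree-normalized values and returns a prefix of this order.

Two length distributions are in common use. The geometric distribution gives PPR [1], and the Poisson distribution gives HKPR [7]. PPR is the easier one to compute, because its stopping rule is memoryless. Much effort has gone into computing HKPR nonetheless [8, 12, 20]. In particular, the TEA and TEA+ algorithms of Yang et al. [20] estimate it with relative error, in time linear in the heat constant $t$.

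**Motivation.** This effort raises two questions. *Is there a natural kind of cluster that HKPR finds and that PPR misses, however PPR is tuned? If so, how should $t$ be chosen?*

Experiments suggest a positive answer to the first question [12], and they show that the output depends strongly on $t$ [20]. Existing theory says little about either point. The hard instance of [5] defeats both diffusions. For dense block models, a well-known analysis of mean landing probabilities even singles out the weights of PPR [13].

**Our contributions.** We answer both questions for planted clusters in sparse graphs (Table 1). In the block model, we assume fixed conductance $\phi\in(0,1)$, community size $k\le n^{1-\Omega(1)}$, and $\ln^5 n\le d\le e^{o(\sqrt{\ln k})}$.

First, we show that PPR fails from almost every seed. Every prefix with $O(k)$ nodes has vanishing overlap with every community and has conductance $1-o(1)$. This holds simultaneously for all teleportation probabilities and all their mixtures.

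Second, we locate the heat constant at which HKPR starts to succeed, including its leading coefficient. Above this value, constant relative error is enough, so TEA+ recovers the community in almost-linear time. As a consequence, for every fixed $\phi$ there are graphs on which HKPR finds conductance $\phi+o(1)$, while every PPR prefix of at most half the total volume has conductance at least $1/2-o(1)$.

Third, we treat bounded degrees, for a regular cluster with infinite regular trees attached. For expander clusters, HKPR reaches the best threshold that any diffusion with non-negative weights can reach. PPR fails on both sides of that threshold.

**Table 1: The top $k$ nodes from one seed, under the assumptions of Section 3.** Here $\kappa<1$, and KS denotes the threshold $(a-1)^2=d-1$.

| Model | PPR, any $\alpha$ | HKPR |
|---|---|---|
| Block model, typical seed | $o(k)$ correct | For $t=\tau\log_d k$: $o(k)$ correct if $\tau<\tau^*$, and $k-o(k)$ if $\tau>\tau^*$ |
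| Regular expander cluster, above KS | $O(k^\kappa)$ correct | All correct for $t\ge C\ln k$ |
| Regular cluster, below KS | $O(k^\kappa)$ correct | $O(k^\kappa)$ correct, as for every diffusion |

**Paper organization.** Section 2 fixes terminology, and Section 3 presents the two models and the main idea. Sections 4 and 5 analyze the two models. Section 6 discusses related work, and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic Terminology

Let $G=(V,E)$ be an undirected graph with adjacency matrix $A$, degrees $d(v)$, degree matrix $D$, and transition matrix $P=D^{-1}A$. When $G$ is finite, it has $n$ nodes and $m$ edges. The volume $\mathrm{vol}(U)$ of a set $U$ is the sum of its degrees. If $\mathrm{vol}(U)\le m$, its conductance $\Phi(U)$ is the number of edges leaving $U$ divided by $\mathrm{vol}(U)$.

We write $\mathbf 1_U$ for the indicator vector of $U$, and $\|\cdot\|$ for the Euclidean or operator norm. The nodes at distance exactly $j$ from the seed form the set $\Gamma_j$, and those at distance at most $j$ form the set $B_j$.

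### 2.2 Diffusion-based Local Clustering

A *diffusion* is specified by a probability distribution $(w_j)_{j\ge0}$. Its normalized vector for seed $s$ is
$$x[v]=\frac1{d(v)}\sum_{j\ge0}w_jP^j[s,v].$$
HKPR has $w_j=e^{-t}t^j/j!$ with $t>0$. PPR has $w_j=\alpha(1-\alpha)^j$ with $0<\alpha<1$. A diffusion is *monotone* if $w_0\ge w_1\ge\cdots$. Every mixture of PPRs is monotone.

A *sweep set* of a vector $y$ is a non-empty set $U$ on which $y$ is positive and for which $y[u]\ge y[v]$ whenever $u\in U$ and $v\notin U$. Ties may thus be broken in any way.

We use two notions of approximation.

* A vector $y$ is an *$(\epsilon_r,\delta)$-approximation* of $x$ if $|y[v]-x[v]|\le\epsilon_r\max\{x[v],\delta\}$ for all $v$. This is the criterion of Yang et al. For HKPR, TEA+ meets it with probability at least $1-p_f$, in expected time $O(t\log(n/p_f)/(\epsilon_r^2\delta))$ [20, Section 5.5].
* A vector $y\ge 0$ is a *truncation* of a PPR vector $x$ if, for some $\epsilon>0$, we have $x-\epsilon\le y\le x$ entrywise and each non-zero entry of $y$ is at least $\alpha\epsilon/2$. The normalized output of the push algorithm [1] is a truncation. The factor $1/2$ accounts for its use of lazy walks.

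## 3 Overview

**Definition 1 (Block model).** Fix $\phi\in(0,1)$ and put $\mu=1-\phi$. Among the $n$ nodes there are $r\ge1$ disjoint *communities* of $k$ nodes each. The remaining nodes, if any, form one *background* block of at least $n/2$ nodes. Distinct nodes $u,v$ are adjacent independently with probability $d\cdot M[u,v]$, where
$$M[u,v]=\frac{\phi}{n}+\begin{cases}\mu/|C|&\text{if $u$ and $v$ lie in the same block $C$,}\\0&\text{otherwise.}\end{cases}$$
Here a block is a community or the background. We let $n\to\infty$ and assume, for a fixed $\gamma>0$, that
$$k^{1+\gamma}\le n,\qquad \ln^5n\le d\le e^{o(\sqrt{\ln k})}.\tag{A}$$

The case $r=n/k$ is the symmetric stochastic block model. The case $r=1$ is a single planted cluster. In every case, each community has conductance $\phi+o(1)$ with high probability.

Put $L=\log_dk$. Assumption (A) gives
$$L\to\infty,\qquad d^{O(1)}=e^{o(L)},\qquad e^{O(L)}=k^{o(1)}.\tag{1}$$
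For this model, constants may depend on $\phi$, $\gamma$ and the parameter $\tau$ below, and inequalities are meant for large $n$.

**Definition 2 (Regular model).** Fix integers $3\le a<d$. Let $H$ be an $a$-regular graph on a set $S$ of $k$ nodes. Join each node of $S$ to the roots of $d-a$ new infinite trees in which every node has $d-1$ children. Put
$$p=a-1,\qquad q=d-1,\qquad \kappa=\log_qp<1.$$

The resulting graph is $d$-regular. It is the local limit around $H$ when $H$ is planted in a random $d$-regular graph of growing size. For this model, constants may depend on $a$ and $d$.

**Main idea.** In the block model, a walk needs about $L$ steps to spread over $k$ nodes. By then, only a fraction $\mu^L$ of its mass is still in the seed's community. A typical member of the community therefore receives mass about $\sum_{j\ge L}w_j\mu^j/k$.

Meanwhile, about $k$ nodes lie at distance $L$ from the seed. Almost all of them are outsiders, and each receives mass at least about $w_L/k$. The community can be ranked first only if the later weights exceed $w_L$ by enough to make up for the factor $\mu^L$. Memoryless weights never do so. Poisson weights do once $t$ is large enough.

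## 4 The Block Model

### 4.1 Walks from a Typical Seed

Let $S$ be the community of the seed $s$. Define $z_j[v]=d\cdot P^j[s,v]/d(v)$, so that $d\,x=\sum_jw_jz_j$. Put
$$\eta=4\sqrt{\frac{\ln n}{d}},\qquad \xi=(\ln n)^{-1/4},\qquad \nu=\frac{1+\mu}2,\qquad T=\Big\lceil\frac{3\ln n}{\ln(1/\nu)}\Big\rceil .$$
By (A), we have $T\eta=o(1)$ and $L=o(T)$.

**Lemma 1.** *With probability $1-o(1)$, the graph satisfies*
$$|d(v)-d|\le\eta d\ \text{ for all }v,\qquad \|A-dM\|=O(\sqrt d).\tag{2}$$
*If (2) holds, there is an integer $j_1=(1+o(1))L$ such that all but an $o(1)$ fraction of the community nodes $s$ have the following properties.*

* *(a) For $0\le j\le T$ and every community $C$, we have $\sum_{v\in C}z_j[v]\le3\mu^j+2k/n$.*
* *(b) For $j_1\le j\le T$, we have $\big\|z_j-\frac d{2m}\mathbf 1-\frac{\mu^j}k\mathbf 1_S\big\|\le3\xi\mu^j/\sqrt k$.*
* *(c) For every $v$, we have $\sum_{j>T}\big|z_j[v]-\frac d{2m}\big|=O(n^{-3})$.*
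* *(d) For all $j$, we have $\|z_j\|_1\le2$. For $j\le T$ and $v\in\Gamma_j$, we have $z_j[v]\ge d^{-j}/2$.*

The next lemma says that the neighborhood of the seed grows at full speed well past size $k$, without filling any community.

**Lemma 2.** *With probability $1-o(1)$, the following holds for every seed with the properties in Lemma 1. If $d^\ell\le2kd\,\mu^{-L/3}$, then $|\Gamma_\ell|\ge d^\ell/2$, and $|B_\ell\cap C|\le k\mu^{L/2}$ for every community $C$.*

Call a community node *good* if (2) holds and the node satisfies the conclusions of both lemmas. With probability $1-o(1)$, all but an $o(1)$ fraction of the community nodes are good. This notion does not depend on the diffusion. The results below therefore allow the weights to be chosen after the graph and the seed are known.

### 4.2 Which Weights Work

**Lemma 3 (Failure).** *Let $s$ be good, let $1\le\Lambda\le\mu^{-L/3}$, and let $\ell$ be the least integer with $d^\ell\ge2k\Lambda$. Suppose that*
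$$w_j\le k^{\gamma/2}w_\ell\ \text{ for all }j\ge\ell,\qquad \sum_{j\ge\ell}w_j\mu^j\le\frac{w_\ell}{\Lambda^2d^4}.\tag{3}$$
*Then every sweep set of $x$ with at most $\Lambda k$ nodes contains at most $k/\Lambda$ nodes of each community. If the diffusion is PPR with $\alpha\ge1/d$, the same holds for every truncation of $x$.*

**Lemma 4 (Success).** *Let $s$ be good and put $\sigma=\sum_{j=j_1}^Tw_j\mu^j$. Suppose that $\sigma\ge k^{-\gamma/4}$ and $\sum_{j\notin[j_1,T]}w_j=o(\sigma)$. Let $\delta=(1+o(1))\sigma/(10kd)$. Then for every $(1/2,\delta)$-approximation $y$ of $x$, the sweep set $U=\{v:y[v]>2\delta\}$ satisfies $|U\triangle S|=o(k)$.*

### 4.3 PPR versus HKPR

**Theorem 1.** *Assume (A), let $s$ be a good seed, and put $\Lambda=\mu^{-L/3}$, which tends to infinity. For every monotone diffusion, every sweep set $U$ with $|U|\le\Lambda k$ contains at most $k/\Lambda$ nodes of each community and has $\Phi(U)=1-o(1)$. The same holds for every truncation of PPR with $\alpha\ge1/d$.*

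For HKPR, consider $F(\tau)=\mu\tau-1-\ln\tau$. This function is convex, and its minimum is $F(1/\mu)=\ln\mu<0$. Let $\tau^*$ be its unique root larger than $1/\mu$.

**Theorem 2.** *Assume (A), let $s$ be a good seed, and fix $\tau>0$.*

* *(a) Suppose $\tau<\tau^*$. There is a constant $c>0$ such that, for every $t\le\tau L$, every HKPR sweep set with at most $e^{cL}k$ nodes contains at most $e^{-cL}k$ nodes of each community.*
* *(b) Suppose $\tau>\tau^*$. Put $t=\tau L$ and $\delta=e^{-\phi t}/(10kd)$. For every $(1/2,\delta)$-approximation $y$ of HKPR, the set $U=\{v:y[v]>2\delta\}$ satisfies $|U\triangle S|=o(k)$ and $\Phi(U)=\phi+o(1)$. With probability at least $1-1/n$, TEA+ yields such a set, in expected time*
$$k^{1+(\phi\tau+o(1))/\ln d}=k^{1+o(1)}.$$

**Corollary 1.** *Assume (A) with $r=1$, and let $s$ be a good seed. Some HKPR sweep set has conductance $\phi+o(1)$. Every sweep set of a monotone diffusion with volume at most $m$ has conductance at least $1/2-o(1)$.*

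**Example 1.** Let $k=\sqrt n$ and $d=\ln^5n$. For $\phi=0.1$, $0.3$ and $0.5$, the critical heat constants are about $1.70L$, $3.00L$ and $5.36L$. In all three cases, PPR fails for every $\alpha$.

Poisson weights are not the only ones that succeed. Lemma 4 also covers a walk of fixed length $\lceil(1+\epsilon)L\rceil$, for any fixed $\epsilon>0$. What the successful weights have in common is that they give very little weight to short walks.

## 5 The Regular Model

### 5.1 Lower Bounds

With bounded degrees, backtracking steps are no longer negligible. We account for them exactly by lifting walks to the infinite $d$-regular tree.

Let $c_h^{(j)}$ be the $j$-step transition probability between two given nodes at distance $h$ in that tree, and put $c_h=\sum_jw_jc_h^{(j)}$. Let $\mathcal N_h(s,v)$ count the non-backtracking walks of length $h$ from $s$ to $v$ in $G$. The tree is the universal cover of $G$, so
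$$d\,x[v]=\sum_{h\ge0}c_h\,\mathcal N_h(s,v).\tag{4}$$

**Lemma 5.** *Let $\ell,i\ge0$.*

* *(a) Every diffusion satisfies $c_{\ell+2i}\le(1+2i)q^{-i}c_\ell$.*
* *(b) If $w_j\ge w_{j+1}$ for all $j\ge\ell$, then $c_{\ell+i}\le q^{-i}c_\ell$.*

The number of non-backtracking walks inside $S$ grows by a factor $p$ per step. The coefficients of a monotone diffusion decay by a factor at least $q>p$ per step. Those of a general diffusion need only decay by a factor of about $\sqrt q$.

In the next theorem, a diffusion from a seed set $I$ is the average of the diffusions from its members.

**Theorem 3.** *Consider the regular model with any $H$. Let $I\subseteq S$ be a non-empty seed set and let $N\ge|I|$.*

* *(a) For every monotone diffusion, a sweep set with at most $N$ nodes contains $O(|I|^{1-\kappa}N^\kappa)$ nodes of $S$. For truncations of PPR, the same bound holds with an extra factor $1/\alpha$.*
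* *(b) If $p^2<q$, the bound $O(|I|^{1-\kappa}N^\kappa)$ holds for every diffusion.*
* *(c) For HKPR from one seed with $t\le\log_qk$, a sweep set with at most $k$ nodes contains $O(k^\kappa)$ nodes of $S$.*

In particular, a PPR sweep set of size $O(k)$ can contain half of $S$ only if there are $\Omega(k)$ seeds.

### 5.2 Exact Recovery

**Theorem 4.** *Consider the regular model with $p^2>q$. Suppose that the second largest adjacency eigenvalue of $H$ is at most $a-g_0$, for a fixed $g_0>0$. There is a constant $C=C(a,d,g_0)$ such that, for every seed $s\in S$ and every $t\ge C\ln k$, the $k$ nodes of largest HKPR are exactly $S$. For $t=C\ln k$ and a suitable $\delta=k^{-O(1)}$, the same holds for every $(1/5,\delta)$-approximation.*

Theorems 3(b) and 4 show that HKPR attains the optimal threshold among all diffusions. Theorem 3(c) shows that the order $\ln k$ of the heat constant is necessary.

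## 6 Related Work

We first discuss the two papers closest to this one, and then other work on local clustering.

**PPR as a discriminant.** Kloumann, Ugander and Kleinberg [13] study dense block models. They show that the difference between the mean landing probabilities of two communities yields the weights of PPR. This is consistent with Theorem 1. In our sparse regime, the mean PPR value over the seed's community comes mostly from a few nodes near the seed, so it says little about a typical member.

**Inverse PageRank.** Li, Chien and Milenkovic [16] prove that the deviation of landing probabilities from their mean field decays with the walk length. They propose increasing weights and support the proposal experimentally. The idea that long walks deserve more weight than PPR gives them is theirs. The present paper adds the impossibility theorem for all monotone weights and the sharp threshold for $t$.

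**Other statistical analyses.** Avrachenkov, Kadavankandy and Litvak [2] obtain a mean-field limit for PPR with a delocalized restart distribution. Chen, Zhang and Rohe [6] prove entrywise concentration bounds for PPR in degree-corrected block models. Ha, Fountoulakis and Mahoney [11] give recovery guarantees for regularized PPR on planted clusters much denser than ours.

**Worst-case guarantees.** Zhu, Lattanzi and Mirrokni [21] show that PPR recovers a cluster when its conductance times its mixing time is small. In the block model this product is $\Omega(\phi L)$, which diverges. Kwok and Lau [15] and Oveis Gharan and Trevisan [18] obtain conductance $O(\sqrt{\phi/\epsilon})$ with volume $O(\mathrm{vol}(S)^{1+\epsilon})$. They already use walks so long that most of the mass has left the cluster, as our positive results do.

**Hard instances.** Known hard instances for PPR use weighted paths [21] or thin geometric clusters [10]. The noisy hypercube of Chan, Kwok and Lau [5] is hard for both PPR and HKPR. To our knowledge, no earlier result separates the two diffusions in a block model.

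**Techniques.** Non-backtracking walks and the Kesten–Stigum threshold are central to global community detection [4, 14, 17]. Lemma 5(a) uses the classical spherical function of the regular tree [9].

## 7 Conclusions

On the planted clusters studied here, the choice of diffusion decides whether the sweep succeeds. No tuning or mixing of PPR recovers the cluster from one seed. HKPR does so in the block model once $t$ passes an explicit threshold, and it attains the optimal threshold for regular expander clusters.

The results are asymptotic. The lower bounds concern rankings, so they do not exclude extracting the cluster from a longer PPR prefix by other means. We have not treated communities of linear size, block models with constant average degree, or the critical cases $\tau=\tau^*$ and $p^2=q$.

## A Proofs

### A.1 Proof of Lemma 1

**Concentration.** Each degree has mean in $[d-1,d]$. The first part of (2) follows from the Chernoff bound and a union bound.

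For the second part we use the following consequence of [3, Corollary 3.12 and Remark 3.13]. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, each bounded by $1$ in absolute value, and the variances in each row sum to at most $d$. Then its norm is $O(\sqrt d+\sqrt{\ln n})$ with probability at least $1-1/n$. Apply this to $A-\mathbb EA$, and note that $dM-\mathbb EA$ is diagonal with entries in $[0,1]$.

From now on assume (2).

**Spectral decomposition.** Let $\Pi$ be the orthogonal projection that averages over each block, and put $\Pi_0=\Pi-\mathbf 1\mathbf 1^\top/n$. Then $\Pi_0$ is a projection of rank $r'\le r$, and
$$M=\mathbf 1\mathbf 1^\top/n+\mu\Pi_0.$$
Put $R=(D/d)^{-1/2}$ and $W=D^{-1/2}AD^{-1/2}$. Then $z_j=RW^jRe_s$, where $e_s$ is the unit vector at $s$. By (2), for some $\beta=\Theta(d^{-1/2})$,
$$\|R-I\|=O(\eta),\qquad\|W-RMR\|\le\beta,\qquad\|W-M\|=O(\eta).$$

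The top eigenvalue of $W$ is $1$, with eigenvector $D^{1/2}\mathbf 1$. By Weyl's inequality, the next $r'$ eigenvalues are $\mu+O(\eta)$. The matrix $RMR$ is positive semidefinite of rank $r'+1$, so all remaining eigenvalues lie in $[-\beta,\beta]$.

Let $W_1$ and $W_2$ be the parts of $W$ on these last two groups of eigenvalues. Let $Q$ be the projection onto the range of $W_1$. The Davis–Kahan theorem gives $\|Q-\Pi_0\|=O(\eta)$. For $j\ge1$,
$$z_j=\tfrac d{2m}\mathbf 1+RW_1^jRe_s+RW_2^jRe_s.\tag{5}$$
Since $\|W_1^j+W_2^j\|\le\nu^j$ and $\nu^T\le n^{-3}$, part (c) follows.

**Choice of seeds.** Let $\Pi'$ be the projection onto the span of the indicators of the $r$ communities. For $1\le j\le T$, put
$$\Delta_j=\mu^{-j}RW_1^jR-\Pi_0,\qquad \Delta_j'=\mu^{-j}\Pi'RW_2^jR.$$
Both matrices have rank at most $2r$. Both have norm $O(T\eta)$, because $\|\mu^{-j}W_1^j-Q\|\le(1+O(\eta))^j-1$ and $\|\Delta'_j\|\le2(\beta/\mu)^j$. Summing squared Frobenius norms gives
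$$\sum_{s\in V}\sum_{j=1}^T\big(\|\Delta_je_s\|^2+\|\Delta'_je_s\|^2\big)=O(rT^3\eta^2)=O(r/\ln n).$$
By Markov's inequality, the inner sum is at most $\xi^2/k$ for all but an $O((\ln n)^{-1/2})$ fraction of the $rk$ community nodes. Fix such a node $s$. For $1\le j\le T$, equation (5) becomes
$$z_j=\tfrac d{2m}\mathbf 1+\mu^j\big(\tfrac1k\mathbf 1_S-\tfrac1n\mathbf 1+\Delta_je_s\big)+RW_2^jRe_s.\tag{6}$$

**Part (a).** Take the inner product of (6) with $\mathbf 1_C$. We have $d/2m\le2/n$ and $\mathbf 1_C^\top RW_2^jRe_s=\mu^j\mathbf 1_C^\top\Delta'_je_s$. By Cauchy–Schwarz, the inner product is at most $2k/n+(1+2\xi)\mu^j$. The case $j=0$ follows from $d/d(s)\le2$.

**Part (b).** Let $j_1$ be the least integer with $2(\beta/\mu)^{j_1}\le\xi/\sqrt k$. Then
$$j_1=\frac{\frac12\ln k+O(\ln\ln n)}{\frac12\ln d+O(1)}+O(1)=(1+o(1))L.$$
For $j_1\le j\le T$, equation (6) bounds the norm in (b) by $\mu^j(n^{-1/2}+\xi/\sqrt k)+2\beta^j\le3\xi\mu^j/\sqrt k$.

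**Part (d).** We have $\|z_j\|_1\le1/(1-\eta)\le2$. For $v\in\Gamma_j$ with $j\le T$, a single shortest path gives $z_j[v]\ge(1+\eta)^{-j-1}d^{-j}\ge d^{-j}/2$. ∎

### A.2 Proof of Lemma 2

Let $\bar\ell$ be the largest integer with $d^{\bar\ell}\le2kd\mu^{-L/3}$. Then $L\le\bar\ell\le2L$. By (1), we have $2k/n\le\mu^{j}$ for $j\le\bar\ell$. Parts (a) and (d) of Lemma 1 give, for every community $C$,
$$|B_{\bar\ell}\cap C|\le\sum_{j\le\bar\ell}2d^j\cdot4\mu^j\le16(d\mu)^{\bar\ell}\le32kd\,\mu^{2L/3}\le k\mu^{L/2}.$$
This proves the second claim. Part (d) also gives $|B_{\bar\ell}|=O(d^{\bar\ell})=k^{1+o(1)}$. Hence, for $j\le\bar\ell$,
$$|B_j\cap C|\le|C|/d^2\quad\text{for every block }C.\tag{7}$$

We now prove a growth statement in the unconditioned random graph. Fix any node $s$ and any $j\le T$. Expose the breadth-first layers $\Gamma_0,\dots,\Gamma_j$. The pairs between $\Gamma_j$ and $V\setminus B_j$ are still unexposed.

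Suppose that $\Gamma_j\ne\emptyset$ and that (7) holds. For $u\notin B_j$, put $\lambda_u=d\sum_{v\in\Gamma_j}M[u,v]$. By (7),
$$\lambda_u\le1/d,\qquad\sum_{u\notin B_j}\lambda_u\ge(1-d^{-2})\,d\,|\Gamma_j|.$$
The nodes $u\notin B_j$ join $\Gamma_{j+1}$ independently, each with probability at least $1-e^{-\lambda_u}\ge(1-1/d)\lambda_u$. So $|\Gamma_{j+1}|$ has conditional mean at least $(1-2/d)d|\Gamma_j|\ge d/2$. By the Chernoff bound,
$$|\Gamma_{j+1}|\ge(1-2\eta)\,d\,|\Gamma_j|\tag{8}$$
except with probability $e^{-\eta^2d/4}=n^{-4}$.

A union bound shows that, with probability $1-o(1)$, condition (7) implies (8) for all $s$ and all $j\le T$. For a seed as in Lemma 1, condition (7) holds up to $\bar\ell$. Thus $|\Gamma_\ell|\ge(1-2\eta)^\ell d^\ell\ge d^\ell/2$ for $\ell\le\bar\ell$. ∎

### A.3 Proof of Lemma 3

We have $d^\ell\le2k\Lambda d$, so Lemma 2 gives
$$|\Gamma_\ell|\ge\Lambda k,\qquad|B_\ell\cap C|\le k/(2\Lambda)\ \text{ for every community }C.$$
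If $w_\ell=0$, then (3) confines the support of $x$ to $B_\ell$, and the claim follows. Otherwise put
$$\theta=w_\ell d^{-\ell},\qquad X=\sum_{j\le T}w_jz_j,\qquad b=\frac d{2m}\sum_{j>T}w_j.$$
By (1), we have $k^{\gamma/2}d^{\ell+3}=o(n)$. Lemma 1(c) and (3) therefore give
$$|d\,x[v]-X[v]-b|\le\theta/d^2\quad\text{for all }v.\tag{9}$$
By Lemma 1(d), we have $X\ge\theta/2$ on $\Gamma_\ell$.

**Every node of the sweep set has $X\ge\theta/d^2$.** Let $U$ be a sweep set with $|U|\le\Lambda k\le|\Gamma_\ell|$. Every value on $U$ is at least the smallest value on $\Gamma_\ell$. For a sweep set of $x$, inequality (9) then gives $X[u]\ge\theta/2-2\theta/d^2\ge\theta/d^2$ for all $u\in U$.

Now let $U$ be a sweep set of a truncation $y$ with parameter $\epsilon$, and let $u\in U$. If $d\epsilon\le\theta/4$, then $d\,y\ge\theta/4$ on $\Gamma_\ell$, and so $d\,y[u]\ge\theta/4$. Otherwise, positivity of $y[u]$ gives $d\,y[u]\ge d\alpha\epsilon/2\ge\theta/(8d)$. In both cases $d\,x[u]\ge\theta/(8d)$. For PPR with $\alpha\ge1/d$, we also have $b\le2w_\ell/(\alpha n)\le\theta/d^2$. So (9) gives $X[u]\ge\theta/(8d)-2\theta/d^2\ge\theta/d^2$.

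**Few nodes of a community have $X\ge\theta/d^2$.** Outside $B_\ell$, the vectors $z_j$ with $j\le\ell$ vanish. By Lemma 1(a) and (3), the number of such nodes in $C\setminus B_\ell$ is at most
$$\frac{d^2}\theta\sum_{j=\ell}^Tw_j\Big(3\mu^j+\frac{2k}n\Big)\le2k\Lambda d^3\Big(\frac3{\Lambda^2d^4}+2Tk^{-\gamma/2}\Big)\le\frac k{2\Lambda}.$$
The last step uses $d\to\infty$ and $\Lambda^2d^3T=k^{o(1)}$. Adding $|B_\ell\cap C|\le k/(2\Lambda)$ completes the proof. ∎

### A.4 Proof of Lemma 4

Write $d\,x=\frac\sigma k\mathbf 1_S+f+g$, where $f=\sum_{j\notin[j_1,T]}w_jz_j$. Lemma 1(d) gives $\|f\|_1=o(\sigma)$. Lemma 1(b) gives
$$\|g\|\le3\xi\sigma/\sqrt k+2/\sqrt n=o(\sigma/\sqrt k),$$
because $\sqrt{k/n}\le k^{-\gamma/2}=o(\sigma)$.

Hence all but $o(k)$ nodes satisfy $|f[v]|+|g[v]|\le\sigma/(20k)$. Such a node in $S$ has $x[v]\ge9\delta$, and so $y[v]\ge4.5\delta$. Such a node outside $S$ has $x[v]\le\delta$, and so $y[v]\le1.5\delta$. ∎

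### A.5 Proof of Lemma 5

The transition probabilities on the tree satisfy
$$c_0^{(j+1)}=c_1^{(j)},\qquad c_h^{(j+1)}=\frac{c_{h-1}^{(j)}+q\,c_{h+1}^{(j)}}{q+1}\quad(h\ge1).$$

**Part (a).** Put $\Xi_h=\big(1+\frac{q-1}{q+1}h\big)q^{-h/2}$ and $\varrho=2\sqrt q/(q+1)$. Substitution shows that $\Xi_1=\varrho\,\Xi_0$, and that $(\Xi_{h-1}+q\Xi_{h+1})/(q+1)=\varrho\,\Xi_h$ for $h\ge1$.

Let $u_h^{(j)}=c_h^{(j)}/(\varrho^j\Xi_h)$. Then $u_0^{(j+1)}=u_1^{(j)}$. For $h\ge1$, the number $u_h^{(j+1)}$ is a convex combination of $u_{h-1}^{(j)}$ and $u_{h+1}^{(j)}$.

We claim that $u_h^{(j)}\ge u_{h+2}^{(j)}$ for all $h$ and $j$. This holds for $j=0$. If it holds for $j$, then $u_h^{(j+1)}\ge u_{h+1}^{(j)}\ge u_{h+2}^{(j+1)}$, which proves the claim.

Multiplying by $w_j\varrho^j$ and summing gives $c_h/\Xi_h\ge c_{h+2}/\Xi_{h+2}$. Part (a) follows, since $\Xi_{\ell+2i}/\Xi_\ell\le(1+2i)q^{-i}$.

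**Part (b).** For $h>\ell$,
$$c_h=\sum_{j\ge h}w_jc_h^{(j)}\le\sum_{j\ge h}w_{j-1}c_h^{(j)}=\frac{c_{h-1}+qc_{h+1}}{q+1}.$$
This rearranges to $qc_h-c_{h-1}\le qc_{h+1}-c_h$. So the sequence $qc_{h+1}-c_h$ is non-decreasing for $h\ge\ell$. It tends to $0$, and hence it is never positive. ∎

### A.6 Proof of Theorem 1

Let $\ell$ be as in Lemma 3, so that $\ell\ge L$. Monotonicity gives the first condition in (3). It also gives, using (1),
$$\sum_{j\ge\ell}w_j\mu^j\le\frac{w_\ell\mu^L}\phi\le\frac{w_\ell\,\mu^{2L/3}}{d^4}=\frac{w_\ell}{\Lambda^2d^4}.$$
Lemma 3 now bounds the overlap with each community, including for truncations.

By (2), every non-empty $U$ with $\mathrm{vol}(U)\le m$ satisfies
$$\Phi(U)=1-\frac{\mathbf 1_U^\top A\mathbf 1_U}{\mathrm{vol}(U)}=1-\frac{\mathbf 1_U^\top M\mathbf 1_U}{|U|}+O(\eta),\tag{10}$$
where $\mathbf 1_U^\top M\mathbf 1_U=\phi|U|^2/n+\mu\sum_C|U\cap C|^2/|C|$, the sum being over all blocks. For our sweep sets, this quantity is at most $|U|(1/\Lambda+3|U|/n)=o(|U|)$. ∎

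### A.7 Proof of Theorem 2

**Part (a).** We may increase $\tau$, so assume $1/\mu\le\tau<\tau^*$. Put $c=-F(\tau)/3$. Then $0<c\le\frac13\ln(1/\mu)$, so $\Lambda=e^{cL}$ is allowed in Lemma 3. Let $\ell\in[L,2L]$ be as in that lemma.

For $j\ge\ell$, we have $w_j/w_\ell\le t^{j-\ell}/(j-\ell)!\le e^t=k^{o(1)}$. This is the first condition in (3).

For the second condition, use $t\le\tau\ell$ and $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$:
$$\sum_{j\ge\ell}\frac{w_j\mu^j}{w_\ell}\le\sum_{j\ge\ell}\frac{\ell!\,(\tau\ell)^{j-\ell}\mu^j}{j!}\le\frac{\ell!\,e^{\mu\tau\ell}}{(\tau\ell)^\ell}\le e\sqrt\ell\,e^{F(\tau)\ell}\le\frac{e\sqrt{2L}}{\Lambda^3}.$$
By (1), this is at most $1/(\Lambda^2d^4)$. So Lemma 3 applies.

**Part (b).** Since $\tau>1$, we have $j_1<t<T$. The Poisson tail bounds give
$$\sum_{j<j_1}w_j\le e^{-t}\Big(\frac{et}{j_1}\Big)^{j_1}=e^{-\phi t}\,e^{-(F(\tau)-o(1))L},\qquad\sum_{j>T}w_j\le\Big(\frac{et}T\Big)^T=n^{-\Omega(1)}.$$
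Here $F(\tau)>0$ and $e^{-\phi t}=k^{-o(1)}$, so both tails are $o(e^{-\phi t})$. Since $\sum_{j\ge0}w_j\mu^j=e^{-\phi t}$, the quantity $\sigma$ of Lemma 4 equals $(1-o(1))e^{-\phi t}$. That lemma gives $|U\triangle S|=o(k)$.

It follows that $\|\mathbf 1_U-\mathbf 1_S\|=o(\sqrt k)$. Since $\|M\|=1$, we get $\mathbf 1_U^\top M\mathbf 1_U=(\mu+o(1))k$. Then (10) gives $\Phi(U)=\phi+o(1)$.

Finally, run TEA+ with $\epsilon_r=1/2$ and $p_f=1/n$. Its expected time is
$$O(t\ln n\cdot kd\,e^{\phi t})=k\,e^{(\phi\tau+o(1))L}=k^{1+(\phi\tau+o(1))/\ln d}.$$
A node that TEA+ does not store has estimate at most $\epsilon_r\delta/2<2\delta$. So $U$ can be read from the stored entries. ∎

### A.8 Proof of Corollary 1

The first claim is Theorem 2(b) with $y=x$. Theorem 1 covers monotone sweep sets with at most $\Lambda k$ nodes.

Let $U$ have more than $\Lambda k$ nodes and volume at most $m$. Then $|U|\le(1/2+o(1))n$. Since $r=1$,
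$$\mathbf 1_U^\top M\mathbf 1_U\le k+\frac{|U|^2}{n-k}\le\Big(\frac12+o(1)\Big)|U|.$$
Equation (10) completes the proof. ∎

### A.9 Proof of Theorem 3

Let $\ell\ge1$ be the least integer with $|I|q^{\ell-1}\ge N$. Then $p^\ell\le p^2(N/|I|)^\kappa$. Put $\theta=\max\{c_\ell,c_{\ell+1}\}$. In each of the three cases,
$$\sum_{h\ge\ell}c_hp^h=O(\theta p^\ell).\tag{11}$$
In case (a), this follows from Lemma 5(b) and $p<q$. In case (c), we have $\ell\ge t$, so the Poisson weights do not increase from $\ell$ on, and the same argument applies. In case (b), apply Lemma 5(a) at $\ell$ and at $\ell+1$, and use $\sum_i(1+2i)(p^2/q)^i<\infty$.

Put $X=d|I|\,x$. By (4), we have $X[v]=\sum_{s\in I}\sum_hc_h\mathcal N_h(s,v)$. A non-backtracking walk that enters an attached tree never returns to $S$. Hence $\sum_{v\in S}\mathcal N_h(s,v)=ap^{h-1}$ for $h\ge1$.

It follows that $O(|I|p^\ell)$ nodes of $S$ lie at distance less than $\ell$ from $I$. By (11), the sum of $X$ over the other nodes of $S$ is $O(\theta|I|p^\ell)$.

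If $\theta=0$, those other nodes have value zero and belong to no sweep set. So suppose $\theta>0$. The trees attached to the seeds contain at least $|I|q^{\ell-1}\ge N$ nodes at distance $\ell$ from their own seed, and at least as many at distance $\ell+1$. At one of these two distances, all such nodes have $X\ge\theta$.

Therefore every node in a sweep set of size at most $N$ has $X\ge\theta$. By Markov's inequality, only $O(|I|p^\ell)=O(|I|^{1-\kappa}N^\kappa)$ nodes of $S$ have this property.

For a truncation $y$ with parameter $\epsilon$, put $\theta'=\theta/(d|I|)$. If $\epsilon\le\theta'/2$, at least $N$ nodes have $y\ge\theta'/2$, and so every node of the sweep set does. Otherwise every positive entry of $y$ is at least $\alpha\theta'/4$. In both cases the sweep set has $X\ge\alpha\theta/4$, which multiplies the count by $O(1/\alpha)$. ∎

### A.10 Proof of Theorem 4

Regard $A$ as a bounded self-adjoint operator on $\ell^2(V)$.

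**An eigenvector.** Put $\psi[v]=p^{-\mathrm{dist}(v,S)}$ and $\lambda=p+q/p=a+(d-a)/p$. The first expression for $\lambda$ verifies $A\psi=\lambda\psi$ outside $S$, and the second verifies it on $S$. Since $p^2>q$,
$$\|\psi\|^2=Kk,\qquad\text{where }K=1+\frac{d-a}{p^2-q}.$$

**A spectral gap.** Choose $\zeta\in[\sqrt q,p)$ with $(d-a)(1/\zeta-1/p)\le g_0/2$. The function $\zeta\mapsto\zeta+q/\zeta$ is strictly increasing on $[\sqrt q,p]$. Hence
$$g=\min\{g_0/2,\ \lambda-\zeta-q/\zeta\}>0.$$

For each edge $uv$ outside $H$, with $u$ closer to $S$, use $2f[u]f[v]\le f[u]^2/\zeta+\zeta f[v]^2$. Suppose that $f$ sums to zero on $S$. The eigenvalue assumption on $H$ then gives
$$\langle f,Af\rangle\le\Big(a-g_0+\frac{d-a}\zeta\Big)\sum_{v\in S}f[v]^2+\Big(\zeta+\frac q\zeta\Big)\sum_{v\notin S}f[v]^2\le(\lambda-g)\|f\|^2.$$

Now let $f\perp\psi$, and choose $b$ so that $f+b\psi$ sums to zero on $S$. Applying the last bound to $f+b\psi$ gives
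$$\langle f,Af\rangle+\lambda b^2\|\psi\|^2\le(\lambda-g)\big(\|f\|^2+b^2\|\psi\|^2\big).$$
Thus $\langle f,Af\rangle\le(\lambda-g)\|f\|^2$ for every $f\perp\psi$.

**The heat kernel.** We have $d\,x=e^{-t}e^{tA/d}e_s$ and $\psi[s]=1$. By the spectral theorem,
$$\Big|\,e^{t(1-\lambda/d)}\,d\,x[v]-\frac{\psi[v]}{Kk}\Big|\le e^{-gt/d}\quad\text{for all }v.$$
Choose $C$ so that $t\ge C\ln k$ implies $e^{-gt/d}\le1/(20Kk)$. Put $\theta=e^{-t(1-\lambda/d)}/(Kkd)$. Then $x\ge0.95\,\theta$ on $S$. Outside $S$ we have $\psi\le1/p\le1/2$, and so $x\le0.55\,\theta$. This proves exact recovery.

For $t=C\ln k$, take $\delta=\theta/2=k^{-O(1)}$. A $(1/5,\delta)$-approximation is at least $0.76\,\theta$ on $S$ and at most $0.66\,\theta$ elsewhere. ∎
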